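# The price of trace normalization in local matrix Learning Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local matrix learning vector quantization (LGMLVQ) attaches a relevance matrix to every prototype and normalizes each matrix to unit trace. We ask how many prototypes such a network needs to approach the Bayes error of two Gaussian classes in $N$ dimensions, if prototypes may be placed anywhere. Without normalization, two suffice. With it, all pairwise decision boundaries are zero sets of harmonic polynomials, and the answer becomes $N^{1/4}$ up to a factor of inverse Ackermann type. More precisely, we show that $P$ prototypes achieve excess error $\mathcal O(N/P^4)$ for every pair of nondegenerate Gaussians. For $2\le P\le e^{cN}$, with a universal constant $c>0$, we prove a worst case lower bound of order $\min\{1,N/(P2^{\alpha(P)})^4\}$, where $\alpha$ is the inverse Ackermann function. Normalizing the determinant instead yields excess error $\mathcal O(1/P^4)$, independently of the dimension. The results concern the best network of a given size rather than a particular training algorithm.

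**Keywords:** learning vector quantization, local relevance matrices, approximation error, harmonic polynomials, noise sensitivity

## 1 Introduction

Learning vector quantization (LVQ) classifies a data point by the label of its closest prototype [10]. Its success depends on the distance measure, which can be learned together with the prototypes [7]. Schneider, Biehl and Hammer [13] introduced full relevance matrices for this purpose, either one for the whole network (GMLVQ) or one per prototype (LGMLVQ). Local matrices produce quadratic decision boundaries. They seem tailored to Gaussian classes with different covariances, and the first experiment of [13] is of this kind.

To prevent degeneration, every matrix in [13] is normalized to unit trace. For a global matrix this only fixes the unit of length. For local matrices it does more, because the distances of different prototypes are compared with each other. The Bayes boundary between two Gaussian classes is a single quadric, and two prototypes with unnormalized matrices reproduce it exactly. How many prototypes are needed once the traces are fixed?

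To our knowledge, this question has not been considered. The margin bounds of [13] compare the training and test errors of a network, but not the best network with the Bayes classifier. Later studies address the tendency of relevance matrices towards low rank [2] and its regularization [14]. Partitions defined by local quadratic distances are known in geometry as anisotropic Voronoi diagrams [11]. The closest approximation result concerns linear boundaries: De, Nadimpalli and Servedio [4] show that approximating a ball of Gaussian measure $1/2$ to small constant accuracy takes an intersection of $2^{\Theta(\sqrt N)}$ halfspaces. The closest technique is due to Kane [9], who bounds the noise sensitivity of polynomial threshold functions by counting sign changes on random ellipses; see [12] for the sphere. His bound for the sensitivity to dilation grows like $\sqrt N$, as it must for general polynomials.

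We show that, at any fixed accuracy and up to a factor of inverse Ackermann type, $N^{1/4}$ prototypes are sufficient for all pairs of Gaussians and necessary for some. The lower bound rests on a dilation inequality for harmonic boundaries which is independent of the dimension and almost linear in the number of prototypes. The upper bound moves the surplus trace of the Bayes quadric into one coordinate and quantizes that coordinate. The same construction shows that the dependence on $N$ disappears if the determinant is normalized, as in Gustafson–Kessel clustering [6].

## 2 Review of matrix LVQ

Throughout, $N\ge2$, and $c,C$ denote positive universal constants whose values may change. A network consists of prototypes $w_1,\dots,w_P\in\mathbb R^N$, with labels in $\{-1,+1\}$ and positive semidefinite matrices $\Lambda^j$. No bound is imposed on $|w_j|$. The distances are

$$d_j(\xi)=(\xi-w_j)^T\Lambda^j(\xi-w_j).\tag{1}$$

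The winner $W(\xi)$ is the smallest index which minimizes $d_j(\xi)$, and the output $f(\xi)$ is its label. We may assume that the polynomials $d_j$ are distinct, since duplicates never win. We compare four architectures:

- **tr:** $\operatorname{tr}\Lambda^j=1$ for all $j$, which is LGMLVQ as defined in [13];
- **det:** $\det\Lambda^j=1$ for all $j$;
- **free:** no normalization;
- **glob:** all $\Lambda^j$ coincide, which is GMLVQ.

The Laplacian of $d_j$ equals $2\operatorname{tr}\Lambda^j$. Trace normalization therefore implies

$$\Delta(d_i-d_j)=0\qquad\text{for all }i,j.\tag{2}$$

By the maximum principle, two such prototypes can never enclose a bounded cluster. Our lower bounds are a quantitative form of this observation for many prototypes.

A *Gaussian problem* consists of priors $\pi_\pm>0$ and two nondegenerate Gaussian class densities $p_\pm$ on $\mathbb R^N$. The Bayes classifier is the sign of

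$$q=\ln\frac{\pi_+p_+}{\pi_-p_-},$$

a polynomial of degree at most two. The excess of the error probability of $f$ over the Bayes error is

$$\operatorname{exc}(f)=\int_{\{f\ne\operatorname{sgn}q\}}|\pi_+p_+-\pi_-p_-|\,d\xi .\tag{3}$$

For each architecture we define the worst case approximation error

$$\mathcal A(N,P)=\sup_{\text{Gaussian problems}}\ \inf_{f}\ \operatorname{exc}(f),$$

where $f$ ranges over networks with at most $P$ prototypes. Constant classifiers show that $\mathcal A(N,P)\le1/2$.

## 3 Approximation ability

Let $D(P)$ be the maximal length of a Davenport–Schinzel sequence of order four. This is a sequence over $P$ symbols with no two equal neighbors and no subsequence $ababab$ with $a\neq b$. Agarwal, Sharir and Shor [1] proved that

$$D(P)=\Theta\big(P\,2^{\alpha(P)}\big),$$

where $\alpha$ is the inverse Ackermann function. In particular, $D(P)/P$ grows more slowly than every iterated logarithm.

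**Theorem 1.** *Let $N,P\ge2$.*

*(a) $\mathcal A_{\rm tr}(N,P)\le C\min\{1,\,N/P^4\}$.*

*(b) If $P\le e^{cN}$, then $\mathcal A_{\rm tr}(N,P)\ge c\min\{1,\,N/D(P)^4\}$.*

*(c) If $D(P)/N^{1/4}\to0$, then $\mathcal A_{\rm tr}(N,P)\to1/2$.*

In the regime of part (c), there are problems on which the Bayes classifier is almost perfect while every LGMLVQ network is close to guessing. For fixed $\delta\in(0,1/2)$, the least $P$ with $\mathcal A_{\rm tr}(N,P)\le\delta$ lies between $N^{1/4}/2^{\alpha(N)}$ and $N^{1/4}$, up to constants depending on $\delta$.

The other architectures behave differently.

**Theorem 2.** *Let $N,P\ge2$.*

*(a) $\mathcal A_{\det}(N,P)\le C/P^4$.*

*(b) $\mathcal A_{\rm free}(N,2)=0$.*

*(c) If $\ln P/\sqrt N\to0$, then $\mathcal A_{\rm glob}(N,P)\to1/2$.*

The last two parts are included for comparison. Part (b) is elementary linear algebra, and part (c) is a version for convex partitions of the lower bound in [4]. We prove the upper bounds in Section 4 and the lower bounds in Section 5, deferring four technical lemmas to the appendix.

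## 4 Construction of the networks

The idea is visible for a spherical boundary $|\xi|^2=r_0^2$. The polynomial $|\xi|^2-r_0^2$ is not harmonic, but

$$|\xi|^2-r_0^2-N(\xi_1-t)^2$$

is harmonic for every $t$. The maximum over a grid of values $t$ with spacing $1/P$ recovers $|\xi|^2-r_0^2$ up to $N/P^2$. For standard Gaussian data, $|\xi|^2$ fluctuates by about $\sqrt N$, which suggests $P\approx N^{1/4}$. For arbitrary Gaussians, the coordinate and the grid must be chosen more carefully.

We also have to turn polynomials into distances of the form (1), which have no free additive constants. The first lemma does this.

**Lemma 3.** *Let $H$ be a symmetric matrix, and let $h_1,\dots,h_n$ be polynomials of degree at most two, each with quadratic part $0$ or $\xi^TH\xi$. Let $f(\xi)=+1$ if and only if $\max_kh_k(\xi)>0$. Fix a probability density on $\mathbb R^N$ and $\delta>0$.*

*If $\operatorname{tr}H=0$, some trace normalized network with at most $n+1$ prototypes agrees with $f$ with probability at least $1-\delta$. If $H$ is neither positive definite nor negative definite, the same holds for determinant normalization. In both cases, only one prototype has label $-1$.*

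Now fix a Gaussian problem. By simultaneous diagonalization there are affine coordinates $z_1(\xi),\dots,z_N(\xi)$ which are independent within each class and standard normal in class $+$. Write their variances in class $-$ as $1/(1+2\mu_j)$, with $\mu_1\ge\dots\ge\mu_N>-1/2$. Then

$$q=\sum_j\mu_jz_j^2+\text{affine terms}.$$

For an index $i$, a number $\kappa>0$ and a finite set $G\subset\mathbb R$, consider

$$h_t=q-\kappa(z_i-t)^2\quad(t\in G),\qquad \max_{t\in G}h_t=q-\kappa\operatorname{dist}(z_i,G)^2.\tag{4}$$

All $h_t$ have the same quadratic part. The next two lemmas bound the error caused by replacing $q$ with this maximum. The first applies when $\kappa$ is comparable to $\mu_i$. The second applies when several other coordinates smooth the distribution of $q$. We write $\mu^+=\max\{\mu,0\}$.

**Lemma 4.** *Suppose $0<\kappa\le16\mu_i$. For every integer $K\ge1$ there are a set $G$ of at most $CK$ points and a compact interval $J$ with the following property. The classifier which outputs $+1$ exactly when $\max_th_t>0$ or $z_i\notin J$ has excess error at most $C/K^4$.*

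**Lemma 5.** *Suppose $i>8$ and $\mu_i>0$, and put $s=\big(\sum_{j>8}(\mu_j^+)^2\big)^{1/2}$. For every integer $K\ge1$ there is a set $G$ of at most $4K$ points with the following property. The classifier which outputs $+1$ exactly when $\max_th_t>0$ has excess error at most $C\kappa^2/(s^2K^4)$.*

The condition $z_i\notin J$ is expressed by two affine polynomials. Both classifiers therefore have the form required in Lemma 3, with $n\le CK$.

*Proof of Theorem 1(a).* Put $a_j=|\nabla z_j|^2>0$ and

$$T=\tfrac12\Delta q=\sum_j\mu_ja_j .$$

Exchanging the classes changes the sign of $q$, so we may assume $T\ge0$. If $T=0$, Lemma 3 applies to $q$ itself. If $T>0$, then for any $i$ the choice $\kappa=T/a_i$ makes all polynomials $h_t$ in (4) harmonic. We choose $i$ as follows.

If $\mu_ia_i\ge T/16$ for some $i\le8$, then $\kappa\le16\mu_i$. Lemma 4 gives excess error at most $C/K^4$.

Otherwise $\sum_{j>8}\mu_j^+a_j\ge T/2$. Among the indices $i>8$ with $\mu_i>0$, take one with maximal $a_i$. Then

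$$\kappa\le2\sum_{j>8}\mu_j^+\le2\sqrt N\,s,$$

and Lemma 5 gives excess error at most $CN/K^4$.

By Lemma 3, trace normalized networks with at most $C_0K$ prototypes come arbitrarily close to these classifiers, where $C_0$ is universal. Take $K=\lfloor P/C_0\rfloor$. For $P<C_0$ the claim follows from $\mathcal A_{\rm tr}\le1/2$. ∎

*Proof of Theorem 2(a).* If $q$ is affine, apply Lemma 3 to $q$. Otherwise, after possibly exchanging the classes, $\mu_1>0$. Use Lemma 4 with $i=1$ and $\kappa=\mu_1$. The common quadratic part of the $h_t$ is then singular, so the determinant case of Lemma 3 applies. Choose $K$ as before. ∎

*Proof of Theorem 2(b).* If $q$ does not change sign, one prototype suffices. Otherwise, let $\tilde q$ be the quadratic form on $\mathbb R^{N+1}$ with $\tilde q(\xi,1)=q(\xi)$. Choose $a=(\xi_0,1)$ with $\tilde q(a)>0$. Since $\tilde q$ is indefinite, there is a vector $b$ which is $\tilde q$-orthogonal to $a$ and has $\tilde q(b)=-\tilde q(a)$.

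For generic $t$, the $\tilde q$-orthogonal vectors $a\cosh t+b\sinh t$ and $a\sinh t+b\cosh t$ have nonzero last coordinates. Rescale them to $(w_+,1)$ and $(w_-,1)$, and extend them to a basis which diagonalizes $\tilde q$. Collecting the positive and the negative terms gives $q=d_--d_+$, where $d_\pm$ are nonnegative quadratic polynomials with $d_\pm(w_\pm)=0$. Every such polynomial has the form (1). ∎

## 5 Limits of the approximation

### Insensitivity to dilation

We first show that a small trace normalized network hardly notices a change in the scale of its input.

**Theorem 6.** *Consider a trace normalized network with $P$ prototypes.*

*(a) If $X,Y$ are independent standard Gaussian vectors and $\epsilon>0$, then*

$$\Pr\big(W(X)\ne W(X+\sqrt\epsilon\,Y)\big)\le130\,D(P)\sqrt\epsilon .\tag{5}$$

*(b) Let $\beta(r)$ be the fraction of the sphere $|\xi|=r$ which is classified as $+1$. If $N\ge4$ and $0<r\le R$, then*

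$$|\beta(R)-\beta(r)|\le288\,D(P)\sqrt{1-r^2/R^2}+P^2e^{-N/2304}.\tag{6}$$

The proof combines three ingredients. The first is a standard consequence of fourth moment bounds; see [8] for similar estimates for quadratic forms.

**Lemma 7.** *Let $y$ be standard Gaussian or uniform on the unit sphere of a Euclidean space. Let $Z=b^Ty+y^THy$ with $H$ symmetric and $\operatorname{tr}H=0$, and put $\sigma=(\mathbf EZ^2)^{1/2}$. Then $\Pr(Z\le-\sigma/24)\ge1/576$.*

The second ingredient extends the counting argument of [9] from one polynomial to the winner among many. Let $\Gamma(t)=u\cos t+v\sin t$ with $u,v\in\mathbb R^N$. The functions $d_j\circ\Gamma$ are trigonometric polynomials of degree at most two. Any two of them are identical or agree at no more than four points of $[0,2\pi)$. Among identical functions, only the smallest index can win. Hence, ignoring finitely many ties, the successive winners on $[0,2\pi)$ contain no pattern $ababab$.

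The winner therefore changes at most $D(P)$ times along the closed curve. If $t$ is uniform on $[0,2\pi)$, it follows that

$$\Pr\big(W(\Gamma(t))\ne W(\Gamma(t+\theta))\big)\le\frac{D(P)\,\theta}{2\pi}\qquad(0\le\theta\le\pi).\tag{7}$$

The third ingredient compares one perturbation of a point with two independent ones. Let $X',X''$ be independent and identically distributed given $X$, and put $\rho_j=\Pr(W(X')=j\mid X)$. Whenever

$$\rho_j\le1-\tfrac1{576}\qquad\text{for all }j\ne W(X),\tag{8}$$

we have

$$\begin{aligned}\Pr(W(X')\ne W(X)\mid X)&=\sum_{j\ne W(X)}\rho_j\le576\sum_j\rho_j(1-\rho_j)\\&=576\Pr(W(X')\ne W(X'')\mid X).\end{aligned}\tag{9}$$

Condition (8) says that noise cannot hand a point to one particular competitor with near certainty. This is where harmonicity enters.

*Proof of Theorem 6(a).* Let $X'=X+\sqrt\epsilon\,Y$, and define $X''$ with an independent copy of $Y$. Almost surely there is no tie at $X$. Fix such an $X$, let $i=W(X)$ and $j\ne i$, and put $h=d_i-d_j$ and $H=\Lambda^i-\Lambda^j$. Then $h(X)<0$, $\operatorname{tr}H=0$, and

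$$h(X')=h(X)+\sqrt\epsilon\,\nabla h(X)^TY+\epsilon\,Y^THY .$$

By Lemma 7, $h(X')<0$ with probability at least $1/576$, and in that case $j$ does not win. This proves (8).

The vectors $X',X''$ are jointly Gaussian, with covariance $(1+\epsilon)I$ and correlation $1/(1+\epsilon)=:\cos\theta$. Since $1/\cos\theta\ge1+\theta^2/2$, we have $\theta\le\sqrt{2\epsilon}$. Let $u,v$ be independent with law $\mathcal N(0,(1+\epsilon)I)$. For every $t$, the pair $(\Gamma(t),\Gamma(t+\theta))$ has the law of $(X',X'')$. Thus (7) and (9) bound the left side of (5) by $576\,D(P)\sqrt{2\epsilon}/(2\pi)\le130\,D(P)\sqrt\epsilon$. ∎

*Proof of Theorem 6(b).* By rescaling, assume $R=1$ and $r=\cos\theta$ with $0\le\theta<\pi/2$. Let $x$ be uniform on the unit sphere. Given $x$, let $y$ be uniform on the unit sphere of $x^\perp$. Put

$$X=x\cos\theta,\qquad X'=X+y\sin\theta,$$

and define $X''$ with a conditionally independent copy of $y$. Then $X$ and $X'$ are uniform on the two spheres, so it suffices to bound $\Pr(W(X)\ne W(X'))$. A nonzero harmonic polynomial does not vanish identically on a sphere, so ties at $X$ have probability zero.

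Call $x$ *regular* if $|Hx|\le\|H\|_F/24$ for all differences $H=\Lambda^i-\Lambda^j$, where $\|\cdot\|_F$ is the Frobenius norm. For $H\ne0$, the ratio $|Hx|^2/\|H\|_F^2$ is a convex combination of the squared coordinates of $x$ in an eigenbasis of $H$. If $g$ is an independent standard Gaussian vector, then $|g|^2x_1^2$ has the law of $g_1^2$. Two applications of Jensen's inequality give

$$\mathbf E\exp\frac{N|Hx|^2}{4\|H\|_F^2}\le\mathbf Ee^{Nx_1^2/4}\le\mathbf Ee^{g_1^2/4}=\sqrt2 .$$

By Markov's inequality and a union bound, $x$ is regular except with probability at most $P^2e^{-N/2304}$.

Fix a regular $x$ with no tie at $X$, and define $i,j,h,H$ as in part (a). The restriction of the form $H$ to $x^\perp$ has trace $-x^THx$. Let $H_0$ be the traceless part of this restriction. Then

$$h(X')=h(X)-\frac{\sin^2\theta}{N-1}\,x^THx+Z,\qquad Z=\sin\theta\,\nabla h(X)^Ty+\sin^2\theta\;y^TH_0y,\tag{10}$$

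and

$$\|H_0\|_F^2=\|H\|_F^2-2|Hx|^2+\tfrac{N-2}{N-1}(x^THx)^2\ge\tfrac{287}{288}\|H\|_F^2 .$$

The two terms of $Z$ are uncorrelated, and $\mathbf E(y^TH_0y)^2=2\|H_0\|_F^2/(N^2-1)$. For $N\ge4$, the standard deviation of $Z$ therefore satisfies

$$\sigma\ge\frac{\sin^2\theta}{N-1}\,\|H\|_F .$$

By regularity, the middle term in the expansion (10) has absolute value at most $\sigma/24$. Lemma 7 gives $h(X')\le h(X)<0$ with probability at least $1/576$, which proves (8).

The law of $(X',X'')$ is invariant under orthogonal maps, and the angle $\psi$ between the two vectors is at most $2\theta$. Given $\psi$, the pair has the law of $(\Gamma(t),\Gamma(t+\psi))$ for a uniformly random orthonormal pair $u,v$. By (7),

$$\Pr(W(X')\ne W(X''))\le D(P)\,\theta/\pi\le\tfrac12D(P)\sin\theta .$$

Integrating (9) over regular $x$ and adding the probability of the remaining $x$ proves (6). ∎

### Concentric data

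All lower bounds use equal priors and the classes

$$p_-=\mathcal N(0,I),\qquad p_+=\mathcal N(0,(1+\epsilon)I),\qquad0<\epsilon\le1.\tag{11}$$

Their Bayes error is at most

$$\frac12\int\sqrt{p_+p_-}=\frac12\Big(1-\frac{\epsilon^2}{(2+\epsilon)^2}\Big)^{N/4}\le\frac12e^{-N\epsilon^2/36}.\tag{12}$$

*Proof of Theorem 1(c).* By (5), every trace normalized network has error at least $1/2-65D(P)\sqrt\epsilon$. Take $\epsilon=N^{-1/4}/D(P)$. Then $D(P)\sqrt\epsilon\to0$ and $N\epsilon^2\to\infty$, so the claim follows from (12). ∎

*Proof of Theorem 1(b).* Assume $2\le P\le e^{N/9216}$. Then $N\ge4$, and the last term of (6) is at most $P^{-2}\le1/4$. Take $\epsilon=N^{-1/2}$ in (11). We have

$$q(\xi)=\frac{\epsilon}{2(1+\epsilon)}\big(|\xi|^2-r_0^2\big),\qquad r_0^2=N\,\frac{(1+\epsilon)\ln(1+\epsilon)}{\epsilon}\in[N,\,N+\sqrt N].$$

Put

$$u_0=\min\Big\{\sqrt N,\ \frac{N}{2\cdot1152^2\,D(P)^2}\Big\}.$$

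For $0<u\le u_0$, consider the radii with $r^2=r_0^2-u$ and $R^2=r_0^2+u$. Since $1-r^2/R^2\le2u/N$, inequality (6) gives $\beta(R)-\beta(r)\le1/2$. The fractions of these two spheres on which the network disagrees with the Bayes classifier thus add up to

$$\beta(r)+1-\beta(R)\ge\tfrac12 .$$

On both spheres, $u/(4\sqrt N)\le|q|\le1/2$. Hence

$$|p_+-p_-|=p_-\,|e^q-1|\ge p_-\,\frac{u}{8\sqrt N}.$$

Under $p_-$, the variable $|\xi|^2$ has the $\chi^2_N$ density. By Stirling's formula, this density is at least $c/\sqrt N$ on $[N-\sqrt N,N+2\sqrt N]$. Formula (3) now yields

$$\operatorname{exc}(f)\ge c\int_0^{u_0}\frac uN\,du=\frac{c\,u_0^2}{2N},$$

which is of order $\min\{1,N/D(P)^4\}$. ∎

The factor $2^{\alpha(P)}$ can be removed for the type of network constructed in Section 4. Suppose the classes have $P_+$ and $P_-$ prototypes. A change of the output implies a change of the winner in one of the $P_+P_-$ subnetworks consisting of two oppositely labeled prototypes. Applying the proof of Theorem 6(b) to each of them gives (6) with $D(2)P_+P_-=5P_+P_-$ in place of $D(P)$. Consequently, among networks in which one class has a single prototype, the worst case error has exactly the order $\min\{1,N/P^4\}$ for $2\le P\le e^{cN}$.

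*Proof of Theorem 2(c).* With a global matrix, all receptive fields are convex. Let $V$ be a field of positive volume, let $X\sim\mathcal N(0,tI)$, and put $\rho(t)=\Pr(X\in V)$ and $m=\mathbf E[X\mid X\in V]$.

By the Brascamp–Lieb inequality [3], conditioning a Gaussian vector on a convex set does not increase its variance in any direction. Thus $\mathbf E[|X|^2\mid X\in V]\le Nt+|m|^2$. Jensen's inequality gives

$$e^{|m|^2/t}\le\mathbf E[e^{m^TX/t}\mid X\in V]\le e^{|m|^2/(2t)}/\rho .$$

Differentiating the Gaussian density, we obtain

$$t\rho'(t)=\frac\rho2\Big(\frac{\mathbf E[|X|^2\mid X\in V]}t-N\Big)\le\rho\,\frac{|m|^2}{2t}\le\rho\ln\frac1\rho .$$

Summed over the fields with label $+1$, the right side is at most $\ln P$. Integration over $1\le t\le1+\epsilon$ shows that the error on (11) is at least $(1-\epsilon\ln P)/2$. Take $\epsilon=(\sqrt N\ln P)^{-1/2}$ and use (12). ∎

## 6 Discussion

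The normalization of local relevance matrices affects which classifiers a network can represent. For two Gaussian classes and a fixed excess error in $(0,1/2)$, the worst case numbers of prototypes are as follows.

| Relevance matrices | Number of prototypes |
|---|---|
| one global matrix | at least $e^{\Omega(\sqrt N)}$ |
| local, unit trace | $N^{1/4}$, up to a factor $\mathcal O(2^{\alpha(N)})$ |
| local, unit determinant | $\mathcal O(1)$ |
| local, unnormalized | $2$ |

Local matrices thus keep a large advantage over a global one, in line with the experiments of [13]. Nevertheless, no fixed number of trace normalized prototypes suffices in all dimensions. The proof of this uses only that the $d_j$ are quadratic polynomials satisfying (2). It therefore also covers additive biases, indefinite matrices, and every cost function or regularizer which keeps the traces equal.

Several limitations remain. The upper and lower bounds differ by a factor of order $2^{\alpha(P)}$ in the number of prototypes, and we do not know whether this gap can be closed for general networks. The constants in the lower bounds are too weak for numerical conclusions at moderate $N$. The networks of Lemma 3 may place prototypes far from the data, and we have not shown that gradient descent finds them. Finally, the upper bounds are proved for two classes only.

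## Appendix

*Proof of Lemma 3.* Discard any $h_k$ which vanishes identically, and put $h_0=0$. We first find normalized positive definite matrices $A,B$ with $A-B=\eta H$ for some $\eta>0$.

For the trace, take $A=I/N$ and $\eta$ small. For the determinant, take $A=B=I$ if $H=0$. A nonzero singular semidefinite $H$ is a limit of indefinite matrices, and the corresponding classifiers converge to $f$ almost everywhere. So we may assume that $H$ is indefinite. Write $H=H_+-H_-$ with positive and negative parts $H_\pm$, and let $\Pi$ be the orthogonal projection onto the range of $H_+$. For $M=t\Pi+t^{-1}(I-\Pi)$, the ratio

$$\frac{\det(M+H_+)}{\det(M+H_-)}=\frac{\det(I+H_+/t)}{\det(I+tH_-)}$$

runs from $\infty$ to $0$ as $t$ runs through $(0,\infty)$. Choose $t$ so that it equals one, and obtain $A,B$ by rescaling $M+H_+$ and $M+H_-$ by a common factor.

In both cases $A-B$ is not definite. Since inversion reverses the order of positive definite matrices, $A^{-1}-B^{-1}$ is not definite either. Hence there is a vector $e$ with $e^TA^{-1}e=e^TB^{-1}e=1$. For $0\le k\le n$, write

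$$\xi^TA\xi-\eta h_k(\xi)=\xi^TA_k\xi-2b_k^T\xi+\gamma_k,\qquad A_k\in\{A,B\}.$$

The gradient of $\Lambda\mapsto e^T\Lambda^{-1}e$ at $A_k$ is $-A_k^{-1}ee^TA_k^{-1}$, which has rank one. The normal of the hypersurface of normalized matrices is $I$ or $A_k^{-1}$, which has rank $N\ge2$. The function therefore has nonzero derivative along this hypersurface. By the implicit function theorem, for small $\tau>0$ there are normalized positive definite matrices $\Lambda^k$, tending to $A_k$ as $\tau\to0$, such that

$$(e+\tau b_k)^T(\Lambda^k)^{-1}(e+\tau b_k)=1+\tau^2\gamma_k .$$

With $w_k=(\Lambda^k)^{-1}(e/\tau+b_k)$, the distance (1) becomes

$$d_k(\xi)=\xi^T\Lambda^k\xi-2b_k^T\xi+\gamma_k+\big(\tau^{-2}-2e^T\xi/\tau\big).$$

The bracket does not depend on $k$, so $d_0-d_k\to\eta h_k$ pointwise. Give $w_0$ the label $-1$ and all other prototypes the label $+1$. The output converges to $f$ outside the zero sets of $h_1,\dots,h_n$. These sets have measure zero, and dominated convergence completes the proof. ∎

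*Proof of Lemma 4.* Let $z$ be the coordinate $z_i$ standardized with respect to class $-$. We specify $G$ and $J$ on the scale of $z$ and write $g(z)=\operatorname{dist}(z,G)$. Completing the square gives

$$q=\mu\big((z-z_0)^2-v\big),\qquad\mu=\frac{\mu_i}{1+2\mu_i}<\frac12,$$

where $z_0$ is a constant and $v$ depends only on the other coordinates. The assumption on $\kappa$ gives

$$q-16\mu\,g(z)^2\le\max_th_t\le q .$$

Take $J=[-K,K]$. For the integers $-K\le n<K$, put $k_n=\lceil K/(1+n^2)\rceil\le K$. Let $G$ consist of the points

$$n+l/k_n\quad(-K\le n<K,\ 0\le l\le k_n)\qquad\text{and}\qquad z_0\pm(l/K)^2\quad(0\le l\le K).$$

Then $|G|\le CK$. For $z\in[n,n+1]$ and $u=|z-z_0|$ we have

$$g(z)^2\le1/k_n^2,\qquad g(z)^2\le4u/k_n^2.\tag{13}$$

For $u\ge1$ the second inequality follows from the first. For $u<1$ it follows from $0\le u-(l/K)^2\le2\sqrt u/K$ with $l=\lfloor K\sqrt u\rfloor$.

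Points with $z\notin J$ are classified as $+1$. They contribute to (3) at most the probability of $|z|>K$ in class $-$, which is at most $3/K^4$.

A point with $z\in[n,n+1]\subset J$ contributes only if $0<q\le16\mu\,g(z)^2$. By (13), it then satisfies $q\le8/k_n^2\le8$, so that

$$\pi_+p_+-\pi_-p_-=\pi_-p_-(e^q-1)\le Cp_-/k_n^2 .$$

It also satisfies $0<u^2-v\le64u/k_n^2$. Fix the other coordinates, and hence $v$. Any two solutions $0\le u_1<u_2$ of this inequality obey $u_2^2-u_1^2\le64u_2/k_n^2$, and thus $u_2-u_1\le64/k_n^2$. The contributing values of $z$ in $[n,n+1]$ therefore have measure at most $128/k_n^2$.

In class $-$, the variable $z$ has the standard normal density $\varphi$ and is independent of the other coordinates. The total contribution of $z\in J$ is thus at most

$$C\sum_nk_n^{-4}\max_{[n,n+1]}\varphi\ \le\ \frac C{K^4}\sum_{n\in\mathbb Z}(1+n^2)^4\max_{[n,n+1]}\varphi .$$

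The last series converges. ∎

*Proof of Lemma 5.* Condition on the value of $z_i$. For standard normal $z$ and real $\mu,b,t$,

$$\big|\mathbf Ee^{\mathrm it(\mu z^2+bz)}\big|\le(1+4\mu^2t^2)^{-1/4}.$$

Arrange the numbers $(\mu_j^+)^2$, $j\ne i$, as $\nu_1\ge\nu_2\ge\dots$, padded with zeros. Then $\nu_j\ge(\mu_{j+1}^+)^2$ for $j<N$. Split the indices into the eight residue classes modulo 8. Within each class the $\nu_j$ sum to at least

$$\nu_8+\nu_{16}+\dots\ \ge\ \frac18\sum_{j\ge8}\nu_j\ \ge\ \frac{s^2}8 .$$

The conditional characteristic function of $q$ in class $+$ is therefore bounded in absolute value by

$$\prod_j(1+4\nu_jt^2)^{-1/4}\le(1+s^2t^2/2)^{-2}.$$

Let $\omega_\pm$ be the probabilities of the two classes given $z_i$. Let $F$ be $\omega_+$ times the conditional density of $q$ in class $+$. Fourier inversion shows that $F$ exists, is twice continuously differentiable, and satisfies

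$$0\le F\le C/s,\qquad|F''|\le C/s^3.\tag{14}$$

Since $q$ is the logarithm of the posterior odds, we also have

$$\int_{\mathbb R}F(y)e^{-y}\,dy=\omega_-\le1.\tag{15}$$

We claim that

$$F(y)\le C(1+y)/s^2\qquad(y\ge0).\tag{16}$$

For $s\le1+y$ this follows from (14). Suppose $s>1+y$. By (15) there is a point $y_0\in[-2\ln s-1,\,-2\ln s]$ with $F(y_0)\le s^{-2}$. Nonnegativity and Taylor's formula give

$$F(y)\le F(y)+F(2y_0-y)\le2F(y_0)+C(y-y_0)^2/s^3 .$$

Moreover, $(y-y_0)^2\le2y^2+2(1+2\ln s)^2\le C(1+y)s$. This proves (16).

Put $\delta=\kappa\operatorname{dist}(z_i,G)^2$. The classifier contributes to (3) only where $0<q\le\delta$. Since $(1-e^{-y})(1+y)\le2y$ for $y\ge0$, its conditional excess error is

$$\int_0^\delta(1-e^{-y})F(y)\,dy\le C\delta^2/s^2 .$$

It remains to choose $G$ with $\mathbf E\operatorname{dist}(z_i,G)^4\le C/K^4$. We use a companding quantizer; see [5]. For each of the two class means $m$ of $z_i$, include the points $m+\tan(\pi k/(2K))$ for all integers $|k|<K$. By the mean value theorem, every $z\in\mathbb R$ satisfies

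$$\operatorname{dist}(z,G)\le\frac{\pi}{2K}\big(1+(z-m)^2\big).$$

Because $\mu_i>0$, the variance of $z_i$ is at most one in both classes. The required moment bound follows. ∎

*Proof of Lemma 7.* We may assume $\sigma>0$. The terms $Z_1=b^Ty$ and $Z_2=y^THy$ are centered, and they are uncorrelated by symmetry.

In the Gaussian case, $\mathbf EZ_1^4=3(\mathbf EZ_1^2)^2$. If $\lambda_k$ are the eigenvalues of $H$, then $\mathbf EZ_2^2=2\sum_k\lambda_k^2$ and

$$\mathbf EZ_2^4=12\Big(\sum_k\lambda_k^2\Big)^2+48\sum_k\lambda_k^4\le15(\mathbf EZ_2^2)^2 .$$

A Gaussian vector is a uniform unit vector times an independent radius. Multiplication by an independent factor cannot decrease the ratio of the fourth moment to the squared second moment. Since $Z_1$ and $Z_2$ are homogeneous, the upper bounds $3$ and $15$ for these ratios also hold on the sphere.

The inequalities of Minkowski and Cauchy–Schwarz now give

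$$\mathbf EZ^4\le(\sqrt3+\sqrt{15})^2\sigma^4\le36\sigma^4 .$$

By Hölder's inequality, $\mathbf E|Z|\ge\sigma^3/(\mathbf EZ^4)^{1/2}\ge\sigma/6$. Since $Z$ is centered,

$$\frac\sigma{12}\le\mathbf E\max\{-Z,0\}\le\frac\sigma{24}+\sigma\Pr\Big(Z\le-\frac\sigma{24}\Big)^{1/2},$$

which proves the claim. ∎
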